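# A Level-Crossing Proof of Hartley's Theorem on the Modified Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When a regression function is non-linear in its parameters, the Least Squares estimates must as a rule be found by iteration, and the Gauss-Newton iteration may fail to find them. Hartley (1961) proposed to keep the direction of the Gauss-Newton correction, but to take only that fraction of it which minimizes the sum of squares $Q$. He assumed a smooth model, a Jacobian of full rank on a bounded region, and a starting value of $Q$ below the infimum of $Q$ outside that region. He proved that the iterates then have points of accumulation and that all of these solve the Least Squares equations. He also proved that the whole sequence converges if no two solutions give the same value of $Q$.

We derive this theorem from the fact that *a non-increasing sequence crosses a given level at most once*. Around each non-stationary point we write down an open set from which the next step must carry $Q$ across a fixed level. The iteration can therefore be in that set only once. This argument needs no second derivatives, no estimate of the decrease in $Q$, no subsequence and no passage to a limit along the iteration.

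The assumptions are set out in Section 2, and the theorem is proved in Section 3. A reader who wants only the proof may stop there. Section 4 recovers Hartley's result on uniqueness, and Section 5 gives an example and a cheaper rule for the step. Section 6 is a supplement: under Hartley's assumptions, the whole sequence converges for almost all data. Section 7 compares the proof with earlier ones and credits the ideas it shares with them.

## 2. The Problem and the Assumptions

Responses $y_h$ are observed at inputs $x_h$, $h=1,\dots,n$, and a function $f(x;\theta)$ with $\theta\in\mathbb R^m$ is to be fitted to them. Let $y$ and $F(\theta)$ be the $n$-vectors with elements $y_h$ and $f(x_h;\theta)$, and put

$$Q(\theta)=|y-F(\theta)|^2. \tag{1}$$

We make three assumptions.

a. $F$ has continuous first derivatives on $\mathbb R^m$. Its $n\times m$ Jacobian matrix is denoted by $J(\theta)$.

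b. There is a bounded set $S$ on which $J$ has rank $m$. That is, $|J(\theta)u|>0$ for $\theta\in S$ and $u\ne0$.

c. The starting vector $\theta_0$ satisfies $Q(\theta_0)<\mathbf Q$, where $\mathbf Q$ is the greatest lower bound of $Q$ outside $S$.

These are Hartley's assumptions, except that he also requires continuous second derivatives and a convex $S$. A point is called *stationary* if it solves the Least Squares equations

$$\nabla Q=-2J^{T}(y-F)=0. \tag{2}$$

By the definition of $\mathbf Q$, the open set $G=\{\theta:Q(\theta)<\mathbf Q\}$ lies in $S$. By c it contains the closed set $K=\{\theta:Q(\theta)\le Q(\theta_0)\}$. Thus $K$ is compact and lies in the interior of $S$.

## 3. The Iteration and Its Convergence

For $\theta\in G$ the Gauss-Newton correction $D(\theta)$ is the solution of

$$2J^TJ\,D=-\nabla Q. \tag{3}$$

The matrix $J^TJ$ is invertible by b, so $D$ is continuous on $G$ by a and Cramer's rule. At a non-stationary point $D\neq0$, and hence

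$$\nabla Q\cdot D=-2|JD|^2<0. \tag{4}$$

The modified iteration takes for $\theta_{t+1}$ any point minimizing $Q$ on the segment from $\theta_t$ to $\theta_t+D(\theta_t)$. Thus

$$Q(\theta_{t+1})\le Q\bigl(\theta_t+vD(\theta_t)\bigr)\qquad\text{for } 0\le v\le1. \tag{5}$$

The case $v=0$ shows that $Q(\theta_t)$ never increases. The iterates therefore stay in $K$, and every step is defined.

**Theorem 1.** *Assume a, b and c.*

*(i) Each non-stationary point of $K$ has a neighborhood which contains $\theta_t$ for at most one $t$.*

*(ii) The sequence $\theta_t$ has points of accumulation. All of them are stationary, lie in the interior of $S$, and give the same value of $Q$.*

*(iii) If no two stationary points in $K$ give the same value of $Q$, the whole sequence converges to a stationary point.*

*Proof.* Let $p\in K$ be non-stationary. By (4) we can fix $v\in(0,1]$ with $Q(p+vD(p))<Q(p)$. Fix a level $\ell$ strictly between these two numbers. Then

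$$U=\bigl\{\theta\in G:\ Q\bigl(\theta+vD(\theta)\bigr)<\ell<Q(\theta)\bigr\} \tag{6}$$

contains $p$, and it is open because $Q$ and $D$ are continuous. If $\theta_t\in U$, then (5) gives

$$Q(\theta_{t+1})<\ell<Q(\theta_t).$$

A non-increasing sequence can satisfy this for at most one $t$. This proves (i).

Since $K$ is compact, points of accumulation exist and lie in $K$. Every neighborhood of such a point contains $\theta_t$ for infinitely many $t$, so by (i) the point is stationary. By continuity and monotonicity, $Q$ takes the value $\inf_t Q(\theta_t)$ there. This proves (ii). In case (iii) the bounded sequence $\theta_t$ thus has only one point of accumulation, and so converges to it. ∎

Parts (ii) and (iii) are the conclusions proved in Section 3 of Hartley's paper.

## 4. Uniqueness and the Absolute Minimum

A stationary point need not minimize $Q$. Hartley's condition for it to do so concerns the matrix $H$ of second derivatives of $Q$. The usual Taylor argument gives uniqueness and minimality together.

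**Theorem 2.** *Let $F$ have continuous second derivatives, and let $H$ be positive definite throughout a convex set $S^+$. Then $S^+$ contains at most one stationary point. If also b and c hold with $S=S^+$, the iterates converge to the unique point at which $Q$ attains its absolute minimum.*

*Proof.* Let $p\in S^+$ be stationary, and let $\theta\ne p$ be in $S^+$. For some $\xi$ on the segment joining them,

$$Q(\theta)-Q(p)=\tfrac12(\theta-p)^TH(\xi)(\theta-p)>0. \tag{7}$$

So $p$ is the strict minimizer of $Q$ on $S^+$, and there is at most one such point. If b and c hold with $S=S^+$, Theorem 1(iii) gives $\theta_t\to p$ for a stationary $p\in K$. Outside $S^+$ we have $Q\ge\mathbf Q>Q(p)$, so the minimum is absolute. ∎

## 5. An Example and a Computational Short Cut

Take $m=n=1$, $y=0$, $F(\theta)=\theta/\sqrt{1+\theta^2}$, $S=(-2,2)$ and $\theta_0=1$. Then

$$Q=\frac{\theta^2}{1+\theta^2},\qquad D=-\theta(1+\theta^2),$$

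and a, b and c hold. At $p=1$ we may choose $v=\frac12$ and $\ell=\frac15$. The set (6) becomes

$$U=\{\theta:\ \tfrac12<|\theta|<2,\ \ |\theta(1-\theta^2)|<1\}.$$

The unmodified step is $\theta\mapsto-\theta^3$. It alternates between $1$ and $-1$ and never leaves $U$. An iteration obeying (5) leaves $U$ at the first step and cannot return.

Each set $U$ involves only one value of $v$, so exact minimization along the segment can be dispensed with. Suppose that $\theta_{t+1}$ is required to satisfy (5) only for

$$v=0,\ 1,\ \tfrac12,\ \tfrac14,\ \dots,\ 2^{-t}.$$

By (4) every sufficiently small positive $v$ serves in the proof, so we may take $v=2^{-j}$ for some $j$. Then $U$ contains $\theta_t$ for at most one $t\ge j$, and (ii) and (iii) follow as before.

For the exact iteration the proof also bounds the number of cycles uniformly in the starting vector. Given $\varepsilon>0$, cover the compact set $\{\theta\in K:|\nabla Q(\theta)|\ge\varepsilon\}$ by finitely many sets (6), say $N$ of them. These sets are defined without reference to the iterates. Hence every run started in $K$ has $|\nabla Q(\theta_t)|\ge\varepsilon$ for at most $N$ values of $t$.

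## 6. Convergence for Almost All Data

Hartley argued informally that the whole sequence converges in practically every problem, because two stationary points are unlikely to give equal values of $Q$. Such ties can, however, occur for an open set of data. Take

$$F(\theta)=r(\theta)(\cos\theta,\sin\theta),\qquad r(\theta)=1+\bigl(\max\{0,\theta^2-4\pi^2\}\bigr)^3.$$

Here $|J|\ge1$, and $Q\to\infty$ as $|\theta|\to\infty$, so b and c hold when $S$ is a large enough interval. For every $y$ with $|y|<1$, the absolute minimum $(1-|y|)^2$ of $Q$ is attained at two points of $[-2\pi,2\pi]$ which differ by $2\pi$.

Hartley's expectation about convergence is nevertheless correct. We use Sard's (1942) theorem in the following form: *the critical values of a $C^1$ map from an $n$-dimensional $C^1$ submanifold of a Euclidean space into $\mathbb R^n$ form a set of Lebesgue measure zero.*

**Theorem 3.** *Let $F$ have continuous second derivatives. There is a set $E\subset\mathbb R^n$ of measure zero, depending only on $F$, such that whenever $y\notin E$ and b and c hold, the whole sequence $\theta_t$ of Section 3 converges to a stationary point.*

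*Proof.* Consider

$$M=\{(\theta,z)\in\mathbb R^m\times\mathbb R^n:\ \operatorname{rank}J(\theta)=m,\ \ J(\theta)^T(z-F(\theta))=0\}. \tag{8}$$

The rank condition defines an open set. On it the $m$ equations are $C^1$, and their derivative with respect to $z$ is $J^T$, of rank $m$. So $M$ is a $C^1$ submanifold of dimension $n$. Let $E$ be the set of critical values of the projection $(\theta,z)\mapsto z$ on $M$. It has measure zero by Sard's theorem. For $y\notin E$, the inverse function theorem shows that the points of $M$ with $z=y$ are isolated from one another. Hence $K$ contains at most countably many stationary points.

Now $D$ is continuous on the compact set $K$, and by Theorem 1 it vanishes at every point of accumulation. Therefore

$$|\theta_{t+1}-\theta_t|\le|D(\theta_t)|\to0.$$

Suppose there were two distinct points of accumulation $p$ and $p'$, and let $0<\rho<|p'-p|$. The distance $|\theta_t-p|$ crosses $\rho$ infinitely often, by steps tending to zero. By compactness there is then a point of accumulation at distance exactly $\rho$ from $p$. As $\rho$ varies we obtain uncountably many stationary points in $K$, which is impossible. So there is only one point of accumulation, and the sequence converges to it. ∎

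In particular, $y\notin E$ with probability one when the errors of observation have a joint density, as in the usual normal model.

## 7. Comparisons with Earlier Proofs

Hartley's proof selects a convergent subsequence and supposes that its limit is non-stationary. He bounds the slope of $Q$ away from zero near the limit and bounds the second derivative along the search segments. A step chosen from the resulting quadratic then gives a fixed decrease, which contradicts the convergence of $Q(\theta_t)$.

A common modern route is Zoutendijk's inequality (Nocedal and Wright (2006), Theorem 3.2), used for a Gauss-Newton method by Cherry et al. (2026), for example. It requires a Lipschitz gradient, conditions on the step, and a uniform bound on the angle between $D$ and $-\nabla Q$. Such estimates can yield explicit rates, which our argument does not.

The general convergence theories dispense with these estimates. To apply that of Zangwill (1969), one shows that the line search is a closed point-to-set map and that closedness survives composition with the choice of direction. One then invokes a theorem proved by two extractions of subsequences. Polak (1969) is closer to our argument. He asks for a uniform decrease near each non-stationary point and derives a contradiction from the convergence of the values of $Q$.

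The shortest earlier proof known to us is a standard one, in the line of Curry's (1944) treatment of steepest descent. It starts from (4), (5) and the continuity of $D$, and has four further steps:

1. Extract a subsequence converging to a point $p$.
2. Show that the full sequence $Q(\theta_t)$ tends to $Q(p)$, in order to control the successors of the chosen iterates.
3. Pass to the limit in (5) with $v$ fixed, obtaining $Q(p)\le Q(p+vD(p))$.
4. Let $v$ tend to zero and compare with (4).

The proof of Theorem 1(i) starts from the same three facts, and its choice of $v$ corresponds to step 4. Steps 1 to 3 are replaced by the set (6). The saving over an argument already so short is modest. It does remove all asymptotic reasoning about the iterates from the proof of stationarity, and it gives the sharper conclusion of at most one visit, from which the uniform bound in Section 5 follows at once.

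We claim no new principle. Identity (4) is Hartley's equation (19), and the use of a neighborhood of guaranteed descent goes back to Curry, Hartley and Polak. Separating two values by a level is the familiar way of showing, in dynamical systems, that a point at which a Lyapunov function strictly decreases is wandering. Our contribution is to apply it to the continuous trial map $\theta\mapsto\theta+vD(\theta)$, which controls the possibly discontinuous iteration through (5).

Theorem 3 combines two known ideas. The use of Sard's theorem follows the treatment of distance functions in Milnor (1963, §6); Sontag (1996) has a related countability result for analytic regression functions with generic data. The argument with vanishing steps is a form of Ostrowski's (1966) theorem that a bounded sequence whose steps tend to zero has a connected set of points of accumulation.
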